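\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\cC}{{\cal C}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cP}{{\cal P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{Hamming balls of small relative radius minimize every increasing convex distance energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $E_\phi(\cC,\cC')$ be the average of $\phi(d(x,y))$ over all pairs of words taken from two binary codes $\cC,\cC'$ of length $n$. We prove that there is an absolute constant $c>0$ such that, for $r,s\le cn$, concentric Hamming balls of radii $r$ and $s$ minimize $E_\phi$ among all pairs of codes of the same sizes, simultaneously for all nondecreasing convex $\phi$. The same holds, with $c$ depending on $\rho>0$, for all nondecreasing $\phi$ in which each increment is at least $\rho$ times the preceding one. There is no error term, and for strictly increasing $\phi$ there are no other minimizers. At these sizes the result determines the minimum average distance and all minimum distance moments. For a binary symmetric channel with crossover probability bounded away from zero, it also determines the extreme probabilities of rectangles and the worst codes for error detection.
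\end{abstract}

\noindent {\bf Keywords:} Binary codes, average distance, Hamming balls, rearrangement inequality, noise stability

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A code of length $n$ is a nonempty subset of $\{0,1\}^n$. We write $d(x,y)$ for the Hamming distance and $wt(x)$ for the weight. The sphere $\cS_k$ consists of the words of weight $k$, and the ball $\cB_r$ of the words of weight at most $r$. For a potential $\phi:\{0,\dots,n\}\to\mathbb{R}$, the \emph{energy} of a pair of codes is
\begin{align*}
E_\phi(\cC,\cC')=\frac{1}{|\cC||\cC'|}\sum_{x\in\cC}\sum_{y\in\cC'}\phi(d(x,y))~.
\end{align*}
For $\phi(d)=d$, the least value of $E_\phi(\cC,\cC)$ over codes of size $M$ is the \emph{minimum average distance} $\beta(n,M)$.

Ahlswede and Katona \cite{AhlKat} asked for the value of $\beta(n,M)$. Subcubes are optimal for $M=2^{n-1}$ \cite{AltSill}, $M=2^{n-2}$ \cite{FuWeiYeu} and $M=2^{n-3}$ \cite{FanHua}. For very small codes the answer is due to Jaeger, Khelladi and Mollard.

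\begin{theorem}\label{thm:JKM}\cite{JaeKheMol}
If $M\le n+1$ and $M\notin\{4,8\}$, then $\beta(n,M)=2(1-1/M)^2$.
\end{theorem}

\noindent In particular, $\cB_1$ is optimal for $n\ge 8$. Mounits reached sizes beyond $n+1$ by linear programming.

\begin{theorem}\cite{Mou}
$\beta(n,2n)\to 5/2$ as $n\to\infty$.
\end{theorem}

\noindent Larger balls are known to be optimal asymptotically. Ahlswede and Alth\"ofer \cite{AhlAlt} proved this, up to an error $o(n)$, for codes of fixed rate. Yu \cite{Yu} proved it, up to an error $o(1)$, for codes of fixed and sufficiently small density $M/2^n$.

The average distance is only one linear function of the distance distribution, and one may ask for which potentials the ball is optimal. The problem for general potentials is raised in \cite[Section 3]{FanHua}, with subcubes in view. In Euclidean space the Riesz rearrangement inequality shows that concentric balls are optimal for every nondecreasing potential. In the cube this is false, since subcubes contain the most pairs at distance one \cite{Har}. On the other hand, balls have the least diameter \cite{Kle}. Kirshner and Samorodnitsky \cite{KirSam} showed that spheres and balls maximize noise stability and undetected error probability up to a factor polynomial in $n$. Ordentlich, Polyanskiy and Shayevitz \cite{OrdPolSha} conjectured that concentric and opposite balls give the extreme exponents in the corresponding problem for two codes, and this was confirmed by Yu \cite{YuDSBS}.

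We prove an exact rearrangement inequality for a wide class of potentials. For $0<\rho\le 1$, call $\phi$ \emph{$\rho$-admissible} if it is nondecreasing and
\begin{align*}
\phi(d+1)-\phi(d)\ge\rho\,\bigl(\phi(d)-\phi(d-1)\bigr)~,\qquad 1\le d<n~.
\end{align*}
The $1$-admissible potentials are the nondecreasing convex ones. No upper bound is placed on the growth of $\phi$, and $\phi$ may depend on $n$.

\begin{theorem}\label{thm:main}
For every $0<\rho\le 1$ there is $c(\rho)>0$ with the following property. Let $0\le r,s\le c(\rho)n$ be integers, and let $\cC,\cC'$ be codes of length $n$ with $|\cC|\ge|\cB_r|$ and $|\cC'|\ge|\cB_s|$. Then, for every $\rho$-admissible $\phi$,
\begin{align*}
E_\phi(\cC,\cC')\ge E_\phi(\cB_r,\cB_s)~.
\end{align*}
If $\phi$ is also strictly increasing, then equality holds only when $\cC$ and $\cC'$ are concentric balls of radii $r$ and $s$.
\end{theorem}

\noindent Thus one code is optimal for a whole cone of attractive potentials, in analogy with the universally optimal codes of Cohn and Zhao \cite{CohZha} for repulsive ones. The theorem covers every ball size from $1$ up to $2^{\Omega(n)}$. We do not compute $c(\rho)$. Some restriction on the radius is necessary, and $c(\rho)$ must tend to zero with $\rho$ (Examples \ref{ex:radius} and \ref{ex:rho}).

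Section \ref{Sec:Prelim} reduces the problem to down-sets and collects facts about spheres. Section \ref{Sec:Rec} contains the main tool, a lower bound on the energy of two down-sets in terms of their weight distributions alone. In Section \ref{Sec:Far} this bound settles the case in which one of the codes is far from a ball. In Section \ref{Sec:Close} we add an eigenvalue estimate to treat the remaining case. Section \ref{Sec:Cons} gives consequences. Two technical lemmas are proved in the Appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{Sec:Prelim}

Fix $\gamma\ge 1$ with $e^{-\gamma}\le\rho$. All constants, including those implied by $O(\cdot)$, depend only on $\gamma$. Put
\begin{align*}
g(t)=\frac{1-e^{-\gamma t}}{\gamma}~,\quad K=e^{2\gamma}~,\quad
\kappa=\frac{g(1/4)}{16K}~,\quad \sigma=\frac{e^{-\gamma/2}g(1/2)}{18}~,\quad \tau=\frac{\sigma}{16}~.
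\end{align*}
Since $g(t)\le t$, we have $K\kappa\le 1/64$ and $\sigma<1/50$.

Let $\cP$ be the class of functions $\phi(z)=\Phi(-e^{-\gamma z})$, $z\in\mathbb{R}$, where $\Phi$ is nondecreasing and convex on $(-\infty,0)$. This class is closed under translations and nonnegative linear combinations. Every $\rho$-admissible potential extends to a member of $\cP$. Indeed, the polygon through the points $(-e^{-\gamma d},\phi(d))$ has nonnegative nondecreasing slopes, and we prolong its end segments. We write $\dot\phi$ for the right derivative. If the potential is strictly increasing, then its extension has $\dot\phi>0$ everywhere. From now on $\phi\in\cP$.

We will use the following properties.
\begin{itemize}
\item The function $e^{\gamma z}\dot\phi(z)$ is nonnegative and nondecreasing. Hence
\begin{align}
\dot\phi(z-t)&\le e^{\gamma t}\dot\phi(z) &&\textrm{for } t\ge 0~,\label{deriv}\\
\phi(z+t)&\ge\phi(z)+g(t)\dot\phi(z) &&\textrm{for all real } t~.\label{tangent}
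\end{align}
\item For $0<\eta<1/\gamma$ and $P\ge 0$, let $h_\eta(P)=(P-P^{1-\gamma\eta})/\gamma$. Then
\begin{align}\label{split}
P\,g(t+\eta\ln P)=P\,g(t)+e^{-\gamma t}h_\eta(P)~,
\end{align}
where the left side is read as $0$ for $P=0$.
\item The second derivative of $h_\eta$ is positive and decreasing, and
\begin{align}\label{hbound}
h_\eta(P)\ge\eta(P-1)\ge-\eta~,\qquad h_\eta(P)\ge-P^{1-\gamma\eta}~.
\end{align}
\end{itemize}

A set of words is a \emph{down-set} if it is closed under changing ones to zeros. The next lemma is the standard compression argument, as in \cite{Kle}.

\begin{lemma}\label{lem:compress}
For any codes $\cC,\cC'$ there are down-sets $F,G$ of the same sizes with $E_\phi(F,G)\le E_\phi(\cC,\cC')$. They can be chosen so that, if $\phi$ is strictly increasing, the energies are equal and $(F,G)=(\cB_r,\cB_s)$ with $r,s<n$, then $\cC,\cC'$ are concentric balls of radii $r,s$.
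\end{lemma}

\begin{proof}
Fix a coordinate $i$. Call a codeword single if its neighbour in direction $i$ is not in the same code. In both codes, set coordinate $i$ of each single word to $0$. Only pairs of single words change their total contribution to the energy, and their distances do not increase. Repeating this step for all coordinates until nothing changes gives two down-sets.

Suppose that a step produces concentric balls of radii less than $n$ and preserves the energy of a strictly increasing $\phi$. Then both codes have single words, and before the step all of these agreed in coordinate $i$. So the step either did nothing or flipped coordinate $i$ in both codes. The last claim follows by going back through the steps.
\end{proof}

For independent uniform words $X\in\cS_k$ and $Y\in\cS_l$, define
\begin{align*}
V_{k,l}(z)=\E\,\phi(d(X,Y)+z)~.
\end{align*}
Then $V_{k,l}=V_{l,k}\in\cP$.

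\begin{lemma}\label{lem:spheres}
There is $\alpha_0>0$ such that, for $k,l\le\alpha_0n$ and all $z$,
\begin{align*}
V_{k,l}(z+1-\sigma)\le V_{k+1,l}(z)\le V_{k,l}(z+1)~,\qquad \dot V_{k,l}(z)\le K\dot V_{k+1,l}(z)~.
\end{align*}
In particular, $V_{k,l}(z)$ is nondecreasing in $k$ and in $l$ in this range.
\end{lemma}

\begin{proof}
Changing a random zero of $X$ to a one gives a uniform word of $\cS_{k+1}$. Given $X$ and $Y$, the distance grows by one with probability at least $1-2\alpha_0$, and otherwise drops by one. This gives the upper bound on $V_{k+1,l}$. The lower bound follows from (\ref{tangent}) at the point $d(X,Y)+z+1-\sigma$, because $(1-2\alpha_0)g(\sigma)+2\alpha_0g(\sigma-2)\ge 0$ for small $\alpha_0$. Finally, by (\ref{deriv}),
$\dot V_{k+1,l}(z)\ge\frac12\dot V_{k,l}(z+1)\ge\frac12e^{-\gamma}\dot V_{k,l}(z)$, and $2e^\gamma\le K$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
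\section{A recursive bound for down-sets}\label{Sec:Rec}

For sets of words $F,G$ we write
\begin{align*}
F_k=F\cap\cS_k~,\quad G_l=G\cap\cS_l~,\quad \delta_k=\frac{|F_k|}{|\cS_k|}~,\quad \delta'_l=\frac{|G_l|}{|\cS_l|}~.
\end{align*}
In all sums, terms with coefficient zero are omitted. Let
\begin{align*}
\alpha(\eta)=\kappa\, e^{-(1-4\sigma)/\eta}~.
\end{align*}
The next theorem says that each layer may be replaced by the full sphere, if the distance is reduced in proportion to the logarithm of the inverse density of the layer.

\begin{theorem}\label{thm:downsets}
There is $\eta_0\in(0,1/(8\gamma)]$ with the following property. Let $0<\eta,\eta'\le\eta_0$, and let $m>0$ and integers $k_0,l_0\ge0$ satisfy
\begin{align*}
k_0\le\alpha(\eta)m~,\qquad l_0\le\alpha(\eta')m~,\qquad n\ge m+k_0+l_0~.
\end{align*}
Let $F\subseteq\cB_{k_0}$ be arbitrary and let $G\subseteq\cB_{l_0}$ be a down-set. Then, for every $\phi\in\cP$ and every nonnegative nonincreasing sequence $w$,
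\begin{align*}
\sum_{x\in F}\sum_{y\in G}&w\bigl(wt(x)+wt(y)\bigr)\phi(d(x,y))\\
&\ge\sum_{k,l}w(k+l)\,|F_k|\,|G_l|\,V_{k,l}(\eta\ln\delta_k+\eta'\ln\delta'_l)~.
\end{align*}
\end{theorem}

We will only apply the case $w\equiv1$, but the weights are needed for the induction. Induction on a sphere by conditioning on one coordinate and averaging is familiar from logarithmic Sobolev inequalities \cite{LeeYau}. Here we condition only on coordinates in which one of the two words has a one. This keeps the weights small compared with the remaining length.

We first state one step of the induction. Fix $(k,l)\ne(0,0)$, and put $V=V_{k,l}$, $\bar p=k/n$, $\bar q=l/n$. For $ab\in\{11,10,01\}$ let
\begin{align*}
V^{ab}(z)=\E\bigl[\phi(d(X,Y)+z)\bigm| X_1=a,\ Y_1=b\bigr]~,
\end{align*}
with $V^{ab}=V$ if the condition has probability zero. For $p,q\in[0,1]$ put
\begin{align*}
P_1=\frac{p}{\bar p}~,\quad P_0=\frac{1-p}{1-\bar p}~,\quad Q_1=\frac{q}{\bar q}~,\quad Q_0=\frac{1-q}{1-\bar q}~,
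\end{align*}
where $0/0=1$, and put $t^{ab}=\eta\ln P_a+\eta'\ln Q_b$. With $[\,\cdot\,]$ denoting an indicator, define
\begin{align}\label{Gamma}
\Gamma_z(p,q)={}&2pq\,V^{11}\bigl(z+t^{11}+9\sigma[p\ge\kappa]\bigr)
+p(1-q)\,V^{10}\bigl(z+t^{10}-\tfrac12[p\ge\kappa]\bigr)\nonumber\\
&+(1-p)q\,V^{01}\bigl(z+t^{01}\bigr)~.
\end{align}

\begin{lemma}\label{lem:step}
There is $\eta_0\in(0,1/(8\gamma)]$ with the following property. Let $0<\eta,\eta'\le\eta_0$, $\bar p\le\alpha(\eta)$ and $\bar q\le\alpha(\eta')$. If $p_i,q_i\in[0,1]$ satisfy $\sum_{i=1}^np_i=k$ and $\sum_{i=1}^nq_i=l$, then for all $z$
\begin{align*}
\sum_{i=1}^n\Gamma_z(p_i,q_i)\ge(k+l)V(z)~.
\end{align*}
\end{lemma}

\noindent This lemma is proved in the Appendix.

\begin{proof}[Proof of Theorem \ref{thm:downsets}]
We keep $m$ fixed and use induction on $k_0+l_0$. The pair of zero words, if present, contributes $w(0)\phi(0)$ to both sides. This settles the case $k_0=l_0=0$, and we discard that pair. Every other pair satisfies
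\begin{align*}
1=\sum_{i=1}^n\frac{x_i+y_i}{wt(x)+wt(y)}~.
\end{align*}
For a coordinate $i$, let $F^a$ be the set of words of $F$ with $x_i=a$, with that coordinate deleted, and define $G^b$ likewise. The identity splits the left side of the theorem into sums over $F^a\times G^b$, one for each $i$ and each $ab\in\{11,10,01\}$. Such a sum has potential $\phi(\,\cdot+[a\ne b])$ and the nonincreasing weight sequence
\begin{align*}
j\mapsto (a+b)\,\frac{w(j+a+b)}{j+a+b}~.
\end{align*}
Each $G^b$ is a down-set. The length has dropped by one and $k_0+l_0$ by at least one, so the induction hypothesis applies to each nonempty sum.

For given $k,l$, let $p_i$ and $q_i$ be the fractions of words in $F_k$ and $G_l$ having a one in coordinate $i$. For $p=p_i$ and $q=q_i$, the densities of $F^a_{k-a}$ and $G^b_{l-b}$ in their spheres are $\delta_kP_a$ and $\delta'_lQ_b$. The resulting lower bound is therefore the expression
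\begin{align}\label{afterstep}
\sum_{(k,l)\ne(0,0)}\frac{w(k+l)}{k+l}\,|F_k|\,|G_l|\sum_{i=1}^n\Gamma_{\eta\ln\delta_k+\eta'\ln\delta'_l}(p_i,q_i)~,
\end{align}
except that the two indicators in (\ref{Gamma}) are absent. We show that inserting them does not increase the total.

Fix $i$ and $k$ with $p_i\ge\kappa$, and take $l\ge1$ with $G^1_{l-1}\ne\emptyset$. Since $G$ is a down-set,
\begin{align*}
\lambda=|G^0_{l-1}|/|G^1_{l-1}|\ge1~.
\end{align*}
Let $W$ be the function $V_{k-1,l-1}$ for length $n-1$. We match the $11$-term of $(k,l)$ with the $10$-term of $(k,l-1)$. Up to the common factor $|F^1_{k-1}||G^1_{l-1}|$, these terms are
\begin{align*}
\frac{w(k+l)}{k+l}\cdot 2W(\zeta)\qquad\textrm{and}\qquad\frac{w(k+l-1)}{k+l-1}\cdot\lambda W(\zeta+1+\eta'\ln\lambda)
\end{align*}
for the same number $\zeta$. By (\ref{deriv}), raising the first argument by $9\sigma<1/2$ increases $2W$ by at most
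\begin{align*}
18\sigma e^{\gamma/2}\,\dot W(\zeta+\tfrac12)=g(\tfrac12)\,\dot W(\zeta+\tfrac12)~.
\end{align*}
By (\ref{tangent}) and (\ref{deriv}), lowering the second argument by $1/2$ decreases $\lambda W$ by at least
\begin{align*}
\lambda\,g(\tfrac12)\,\dot W(\zeta+\tfrac12+\eta'\ln\lambda)\ge\lambda^{1-\gamma\eta'}g(\tfrac12)\,\dot W(\zeta+\tfrac12)~.
\end{align*}
As $w(j)/j$ is nonincreasing, the sum of the two terms does not increase. The arguments of unmatched $10$-terms are only lowered. Hence (\ref{afterstep}) is a valid lower bound, and Lemma \ref{lem:step} completes the induction.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Bounds for codes ``far'' from a ball}\label{Sec:Far}

In this section and the next, $1\le r,s\le cn$, and $\cC,\cC'$ are down-sets of sizes $M=|\cB_r|$ and $M'=|\cB_s|$. The small constant $c$ is chosen after all other constants. Put
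\begin{align*}
L=\ln\frac nr~,\quad\eta=\frac{1-3\sigma}{L}~,\quad\eps=\frac{|\cC\setminus\cB_r|}{M}~,\quad
\pi_k=\frac{|\cC_k|}{M}~,\quad\mu_k=\frac{|\cS_k|}{M}~,
\end{align*}
so that $\delta_k=\pi_k/\mu_k$. Primed letters denote the same quantities for $\cC'$ and $s$. Both $\eta$ and $\eta'$ are at most $\eta_1=1/\ln(1/c)$, which tends to zero with $c$.

In a down-set of size at most $M$, all weights are at most $\log_2M\le r\log_2(en/r)\le 2rL$. For small $c$ we have
\begin{align*}
\frac{2rL}{n/2}=4Le^{-L}\le\kappa\, e^{-(1-4\sigma)L/(1-3\sigma)}=\alpha(\eta)~,
\end{align*}
and similarly for $s$. So Theorem \ref{thm:downsets} applies with $m=n/2$, $k_0=\lfloor 2rL\rfloor$ and $l_0=\lfloor 2sL'\rfloor$. All weights $k,l$ below are at most $k_0,l_0$, and Lemma \ref{lem:spheres} applies to them.

For $j\ge0$ we have
\begin{align}\label{mu}
\mu_{r+j}\le e^{jL}~,\qquad\mu_{r-j}\le(2e^{-L})^j\le(2c)^j~,\qquad\mu_r\ge1-2c~.
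\end{align}
Together with Lemma \ref{lem:spheres}, this gives
\begin{align}
V_{r+j,l}(z+\eta\ln\delta_{r+j})&\ge V_{r,l}(z+2\sigma j+\eta\ln\pi_{r+j})~,\label{outer}\\
\sum_{k\le r}\mu_k\dot V_{k,l}(z)&\le2\dot V_{r,l}(z)~.\label{unit}
\end{align}
The numbers $\mu_k-\pi_k$, $k\le r$, are nonnegative and have sum $\eps$. Hence
\begin{align}\label{missing}
\sum_{k\le r}\mu_kV_{k,l}(z)\le\sum_{k\le r}\pi_kV_{k,l}(z)+\eps V_{r,l}(z)~.
\end{align}

\begin{theorem}\label{thm:far}
For every $\eps_0>0$ there is $\theta>0$ such that, if $c$ is small enough in terms of $\gamma$ and $\eps_0$, and $\max(\eps,\eps')\ge\eps_0$, then
\begin{align*}
E_\phi(\cC,\cC')\ge E_{\phi(\,\cdot+\theta)}(\cB_r,\cB_s)~.
\end{align*}
\end{theorem}

\begin{proof}
Choose $0<\theta\le\sigma/2$ so that $-4g(-2\theta)\le\eps_0g(\sigma)$. We claim that, for all $l$ and $z$,
\begin{align}\label{oneside}
\sum_k\pi_kV_{k,l}(z-t+\eta\ln\delta_k)\ge\sum_{k\le r}\mu_kV_{k,l}(z)
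\end{align}
holds with $t=-\theta$ in all cases, and with $t=2\theta$ if $\eps\ge\eps_0$.

Let $u_k=\dot V_{k,l}(z)$. By (\ref{tangent}), (\ref{split}) and (\ref{hbound}), a term on the left with $k\le r$ is at least
\begin{align*}
\pi_kV_{k,l}(z)+\pi_ku_k\,g(-t)-K\eta\,\mu_ku_k~.
\end{align*}
Using also (\ref{outer}) and $t\le\sigma$, a term with $k=r+j$, $j\ge1$, is at least
\begin{align*}
\pi_kV_{r,l}(z+\sigma j+\eta\ln\pi_k)\ge\pi_kV_{r,l}(z)+u_r\bigl(\pi_kg(\sigma)-\eta e^{-\sigma j}\bigr)~.
\end{align*}
By (\ref{unit}) and (\ref{missing}), the left side of (\ref{oneside}) minus the right side is thus at least
\begin{align*}
g(-t)\sum_{k\le r}\pi_ku_k+u_r\bigl(\eps g(\sigma)-O(\eta)\bigr)~.
\end{align*}
For $t=2\theta$ and $\eps\ge\eps_0$, this is at least $u_r(\eps_0g(\sigma)/2-O(\eta))$. For $t=-\theta$, it is at least $u_r((\pi_r+\eps)g(\theta)-O(\eta))$, and $\pi_r+\eps\ge\mu_r\ge1/2$. Both bounds are nonnegative for small $c$, which proves the claim.

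By symmetry assume $\eps\ge\eps_0$. We apply Theorem \ref{thm:downsets}, then (\ref{oneside}) for $\cC$ with $t=2\theta$, and then (\ref{oneside}) for $\cC'$ with $t=-\theta$:
\begin{align*}
E_\phi(\cC,\cC')&\ge\sum_{k,l}\pi_k\pi'_lV_{k,l}(\eta\ln\delta_k+\eta'\ln\delta'_l)\\
&\ge\sum_{k\le r}\sum_l\mu_k\pi'_lV_{k,l}(2\theta+\eta'\ln\delta'_l)
\ge\sum_{k\le r}\sum_{l\le s}\mu_k\mu'_lV_{k,l}(\theta)~.\qedhere
\end{align*}
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Bounds for codes ``close'' to a ball}\label{Sec:Close}

When $\pi_{r+j}$ is very small, the logarithm in (\ref{outer}) outweighs the gain $2\sigma j$. We then need a different estimate, for a sparse layer paired with an almost full one. Its proof is in the Appendix.

\begin{lemma}\label{lem:spectral}
Let $k+l\le n/4$ and $l\le\tau n/(32K^2)$. If $F\subseteq\cS_k$ and $G\subseteq\cS_l$ have densities $\delta,\delta'>0$, then
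\begin{align*}
\bigl|E_\phi(F,G)-V_{k,l}(0)\bigr|\le\delta^{-\tau}\sqrt{1/\delta'-1}\;\bigl(V_{k,l}(0)-V_{k,l}(-2)\bigr)~.
\end{align*}
\end{lemma}

\begin{theorem}\label{thm:close}
There is $\eps_0>0$ such that, if $c$ is small enough and $\max(\eps,\eps')\le\eps_0$, then
\begin{align*}
E_\phi(\cC,\cC')\ge E_\phi(\cB_r,\cB_s)+\tfrac14\,g(\sigma/2)\max(\eps,\eps')\,\dot V_{r,s}(0)~.
\end{align*}
\end{theorem}

\begin{proof}
We may assume $\eps\ge\eps'$ and $\eps>0$. Put $u=\dot V_{r,s}(0)$ and
\begin{align*}
\Sigma(F,G)=\frac1{MM'}\sum_{x\in F}\sum_{y\in G}\phi(d(x,y))~.
\end{align*}
Split $\cC$ into $\cC_{\rm in}=\cC\cap\cB_r$ and $\cC_{\rm out}=\cC\setminus\cB_r$, and split $\cC'$ likewise.

Double counting shows that the densities of the layers of a down-set are nonincreasing. Hence
\begin{align}\label{full}
\delta_k\ge1-2\eps\quad(k\le r)~,\qquad\delta'_l\ge1-2\eps\quad(l\le s)~,
\end{align}
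and the logarithms of these densities are at least $-3\eps$. Applying (\ref{missing}) to both codes gives
\begin{align}\label{ballupper}
E_\phi(\cB_r,\cB_s)\le T_1+T_2+T_3+T_4~,
\end{align}
where
\begin{align*}
T_1&=\sum_{k\le r}\sum_{l\le s}\pi_k\pi'_lV_{k,l}(0)~,& T_2&=\eps\sum_{l\le s}\pi'_lV_{r,l}(0)~,\\
T_3&=\eps'\sum_{k\le r}\pi_kV_{k,s}(0)~,& T_4&=\eps\eps'V_{r,s}(0)~.
\end{align*}
We compare the four parts of $E_\phi(\cC,\cC')=\Sigma(\cC,\cC')$ with these terms.

\medskip\noindent\emph{Two inner parts.} By Theorem \ref{thm:downsets}, (\ref{full}), (\ref{tangent}) and (\ref{unit}),
\begin{align}\label{inin}
\Sigma(\cC_{\rm in},\cC'_{\rm in})\ge\sum_{k\le r}\sum_{l\le s}\pi_k\pi'_lV_{k,l}(-6\eta_1\eps)\ge T_1-O(\eta_1\eps)\,u~.
\end{align}

\medskip\noindent\emph{An outer and an inner part.} Let $k=r+j$ with $j\ge1$ and $\pi_k>0$. We claim that
\begin{align}\label{layerclaim}
\Sigma(\cC_k,\cC'_{\rm in})\ge\pi_k\sum_{l\le s}\pi'_lV_{r,l}(\zeta_k)~,\qquad
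\zeta_k=\begin{cases}\sigma/2&\textrm{if }\pi_k\ge\eps^2,\\ \sigma j+\eta\ln\pi_k&\textrm{if }\pi_k<\eps^2.\end{cases}
\end{align}
Since $\cC'_{\rm in}$ is a down-set, Theorem \ref{thm:downsets}, (\ref{outer}) and (\ref{full}) give this inequality with $2\sigma j+\eta\ln\pi_k-3\eta'\eps$ in place of $\zeta_k$. As $3\eta'\eps\le\sigma/2$, that is enough unless $\pi_k\ge\eps^2$ and $\sigma j<\eta\ln(1/\pi_k)$. In this remaining case, (\ref{mu}) and $\eta L<1$ give
\begin{align*}
\ln\frac1{\delta_k}\le jL+\ln\frac1{\pi_k}\le\Bigl(\frac1\sigma+1\Bigr)\ln\frac1{\pi_k}\le\frac4\sigma\ln\frac1\eps~.
\end{align*}
Thus $\delta_k^{-\tau}\le\eps^{-1/4}$, while $1/\delta'_l-1\le4\eps$ for $l\le s$. With $\vartheta=2\eps^{1/4}$, Lemma \ref{lem:spectral} yields
\begin{align*}
E_\phi(\cC_k,\cC'_l)\ge(1-\vartheta)V_{k,l}(0)+\vartheta V_{k,l}(-2)\ge V_{k,l}(-\sigma)\ge V_{r,l}(\sigma/2)~.
\end{align*}
The second inequality follows from (\ref{tangent}) at the point $-\sigma$, provided $\eps_0$ is so small that $(1-\vartheta)g(\sigma)+\vartheta g(\sigma-2)\ge0$. The third follows from Lemma \ref{lem:spheres}. This proves (\ref{layerclaim}).

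By (\ref{split}), (\ref{hbound}) and $\gamma\eta\le1/8$, in both cases of (\ref{layerclaim}) we have
\begin{align*}
\pi_kg(\zeta_k)\ge\pi_kg(\sigma/2)-e^{-\sigma j}\eps^{3/2}~.
\end{align*}
Moreover, $\sum_{l\le s}\pi'_l\dot V_{r,l}(0)$ lies between $u/2$ and $2u$, by (\ref{mu}), (\ref{unit}) and (\ref{full}). We apply (\ref{tangent}) at $0$ in (\ref{layerclaim}) and sum over $j$, to obtain
\begin{align}\label{outin}
\Sigma(\cC_{\rm out},\cC'_{\rm in})\ge T_2+\tfrac12g(\sigma/2)\,\eps u-O(\eps^{3/2})\,u~.
\end{align}
The same argument with the codes exchanged, and with the same threshold $\eps^2$, gives
\begin{align}\label{inout}
\Sigma(\cC_{\rm in},\cC'_{\rm out})\ge T_3-O(\eps^{3/2})\,u~.
\end{align}

\medskip\noindent\emph{Two outer parts.} If $\eps'=0$, this part and $T_4$ both vanish. Otherwise Lemma \ref{lem:compress} replaces $\cC_{\rm out},\cC'_{\rm out}$ by down-sets $F,G$ of sizes $\eps M,\eps'M'$ without increasing $\Sigma$. In this paragraph only, $\pi_k=|F_k|/M$ and $\delta_k=\pi_k/\mu_k$ refer to $F$, and $\pi'_l,\delta'_l$ refer to $G$. For every nonempty layer,
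\begin{align*}
V_{k,l}(z+\eta\ln\delta_k)\ge V_{r,l}(z+\omega_k)~,\qquad\omega_k=\sigma|k-r|+2\eta\ln\pi_k~.
\end{align*}
For $k>r$ this follows from (\ref{outer}). For $k=r-j$, Lemma \ref{lem:spheres} gives $V_{k,l}(z)\ge V_{r,l}(z-j)$, and (\ref{mu}) gives
\begin{align*}
\eta\ln\delta_k\ge2\eta\ln\delta_k\ge2\eta\ln\pi_k+2\eta(L-\ln2)j\ge2\eta\ln\pi_k+(1+\sigma)j~.
\end{align*}
Since $\pi_k\le\eps$ and $\gamma\eta\le1/8$, we have $\sum_k\pi_ke^{-\gamma\omega_k}=O(\eps^{3/4})$. The same facts hold for $G$. Theorem \ref{thm:downsets}, (\ref{tangent}) and $g(t)\ge-e^{-\gamma t}$ now give
\begin{align}\label{outout}
\Sigma(\cC_{\rm out},\cC'_{\rm out})\ge\sum_{k,l}\pi_k\pi'_lV_{r,s}(\omega_k+\omega'_l)\ge T_4-O(\eps^{3/2})\,u~.
\end{align}

\medskip
Adding (\ref{inin}), (\ref{outin}), (\ref{inout}) and (\ref{outout}), and using (\ref{ballupper}), we get
\begin{align*}
E_\phi(\cC,\cC')-E_\phi(\cB_r,\cB_s)\ge\eps u\Bigl(\tfrac12g(\sigma/2)-O(\eps_0^{1/2})-O(\eta_1)\Bigr)~.
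\end{align*}
It remains to take $\eps_0$ small and then $c$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
First let $|\cC|=|\cB_r|$ and $|\cC'|=|\cB_s|$. If $r=0$ or $s=0$, then one code is a single word and both assertions are clear. Otherwise take $\eps_0$ from Theorem \ref{thm:close}, and take $c(\rho)<1/2$ small enough for Theorems \ref{thm:far} and \ref{thm:close}. These theorems prove the inequality for down-sets. For strictly increasing $\phi$ they show that it is strict unless $\eps=\eps'=0$. Lemma \ref{lem:compress} extends both assertions to arbitrary codes of these sizes.

For larger codes, $E_\phi(\cC,\cC')$ is the average of the energies of all pairs of subcodes of sizes $|\cB_r|$ and $|\cB_s|$, so the inequality persists. If equality holds for a strictly increasing $\phi$, then every such pair consists of concentric balls. Each member of the pair then determines the other, so there is only one pair.
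\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Consequences for $\beta(n,M)$ and for noise}\label{Sec:Cons}

\begin{corollary}
Let $1\le r\le c(1)n$ and $t\ge1$. Among codes of size $|\cB_r|$, the average of $d(x,y)^t$ is minimized by the balls of radius $r$ and by no other code. In particular,
\begin{align*}
\beta(n,|\cB_r|)=2\bar w\Bigl(1-\frac{\bar w}{n}\Bigr)~,\qquad\textrm{where }\ \bar w=\frac1{|\cB_r|}\sum_{k=0}^rk\binom nk~.
\end{align*}
\end{corollary}

\begin{proof}
The potential $d^t$ is convex and strictly increasing. Each coordinate equals one in a fraction $\bar w/n$ of the words of $\cB_r$.
\end{proof}

\noindent For $r=1$ the value is $2n^2/(n+1)^2$, in agreement with Theorem \ref{thm:JKM}.

\begin{corollary}
Let $X$ be uniform in $\{0,1\}^n$, and obtain $Y$ by flipping each bit of $X$ independently with probability $p\in(0,1/2]$. Let $|\cC|=|\cB_r|$ and $|\cC'|=|\cB_s|$, and let ${\bf 1}$ be the all-ones word.
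\begin{enumerate}
\item If $r,s\le c(1)n$, then $\Pr(X\in\cC,\,Y\in\cC')\ge\Pr(X\in\cB_r,\,Y\in\cB_s+{\bf 1})$.
\item If $p\ge p_0>0$ and $r,s\le c(p_0)n$, then
\begin{align*}
\Pr(X\in\cC,\,Y\in\cC')\le\Pr(X\in\cB_r,\,Y\in\cB_s)~.
\end{align*}
In this range $\cB_r$ has the largest undetected error probability among all codes of its size.
\end{enumerate}
\end{corollary}

\begin{proof}
The probability of a pair $(x,y)$ is proportional to $\lambda^{d(x,y)}$, where $\lambda=p/(1-p)$. For the first part, apply Theorem \ref{thm:main} to $\cC$ and $\cC'+{\bf 1}$ with the convex potential $\lambda^{-d}$. For the second, use the $p_0$-admissible potential $-\lambda^d$. The undetected error probability of $\cC$ is $\Pr(Y\in\cC\mid X\in\cC)-(1-p)^n$.
\end{proof}

\noindent In these ranges, this is an exact finite-length form of the results on exponents in \cite{KirSam,OrdPolSha,YuDSBS}.

For every integer $D\ge0$, the potential $-\rho^{\max(d-D,0)}$ is $\rho$-admissible. This gives a statement about the cumulative distance distribution.

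\begin{corollary}
Let $0<\rho<1$ and $r,s\le c(\rho)n$. Count each pair in $\cC\times\cC'$ at distance at most $D$ with weight $1$, and each pair at distance $D+j$ with weight $\rho^j$. Among codes of sizes $|\cB_r|$ and $|\cB_s|$, concentric balls maximize this count for every $D$.
\end{corollary}

Neither the bound on the radius nor its dependence on $\rho$ can be removed from Theorem \ref{thm:main}.

\begin{example}\label{ex:radius}
For $n=7$, the ball $\cB_1$ has average distance $49/32$. A subcube with eight words has average distance $3/2$, which is smaller.
\end{example}

\begin{example}\label{ex:rho}
Let $n=2^m-1$ with $m\ge2$. The ball $\cB_1$ has $2n$ ordered pairs at distance one, and a subcube of the same size has $m2^m>2n$. So the subcube has smaller energy for $\phi(d)=-\rho^d$ whenever $\rho$ is small enough in terms of $n$. Hence $c(\rho)\to0$ as $\rho\to0$.
\end{example}

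%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Appendix}

\noindent{\bf Proof of Lemma \ref{lem:step}:}
The hypotheses give $\bar p,\bar q\le\min(\kappa,\eta_0)$, and
\begin{align}\label{credit}
\eta\ln P_1\ge1-4\sigma\ \textrm{ if }p\ge\kappa~,\qquad\eta'\ln Q_1\ge1-4\sigma\ \textrm{ if }q\ge\kappa~.
\end{align}
Conditioning on one of the two words does not change the distribution of $d(X,Y)$. Therefore
\begin{align}\label{mix}
V=\bar qV^{11}+(1-\bar q)V^{10}=\bar pV^{11}+(1-\bar p)V^{01}~.
\end{align}
Suppose $k,l\ge1$, and condition on $X_1=1$. If $Y_1=0$, move a randomly chosen one of $Y$ to the first coordinate. The resulting word is uniform subject to $Y_1=1$, and the distance has either stayed the same or dropped by two. With (\ref{deriv}), this shows that for all $z$
\begin{align}\label{coupling}
V(z-2)\le V^{11}(z)\le V(z)~,\qquad\dot V^{11}(z)\le K\dot V(z)~.
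\end{align}
If $k=0$ or $l=0$, then all $V^{ab}$ equal $V$, and (\ref{coupling}) is trivial.

Fix $z$, and put $u^{ab}=\dot V^{ab}(z)$ and $R=V(z)-V^{11}(z)$. By (\ref{coupling}) and (\ref{tangent}), $0\le R\le K\dot V(z)$. If $\dot V(z)=0$, then $R$ and all $u^{ab}$ vanish. In that case (\ref{tangent}) gives $V^{ab}(z+t)\ge V(z)$ for all $t$, and the lemma follows. Otherwise we scale $\phi$ so that $\dot V(z)=1$. For small $\eta_0$, (\ref{mix}) and (\ref{coupling}) give
\begin{gather*}
0\le R,\,u^{11}\le K~,\qquad\tfrac12\le u^{10},\,u^{01}\le2~,\\
V^{10}(z)=V(z)+\frac{\bar qR}{1-\bar q}~,\qquad V^{01}(z)=V(z)+\frac{\bar pR}{1-\bar p}~.
\end{gather*}
Put $v=u^{11}-u^{10}$ and $v'=u^{11}-u^{01}$, so that $|v|,|v'|\le K$. For $(p,q)=(p_i,q_i)$, write $\xi=p-\bar p$, $\xi'=q-\bar q$, and
\begin{align*}
S&=\Gamma_z(p,q)-(p+q)V(z)~,\\
\Lambda&=\Bigl(\eta+\eta v'\bar q-\frac{R\bar q}{1-\bar p}\Bigr)\xi+\Bigl(\eta'+\eta'v\bar p-\frac{R\bar p}{1-\bar q}\Bigr)\xi'~.
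\end{align*}
The values of $\Lambda$ sum to zero over $i$, so it suffices to prove $S\ge\Lambda$ for each $i$.

\medskip\noindent\emph{Case 1: $p,q<\kappa$.} By (\ref{tangent}),
\begin{align}\label{light}
S\ge-R\Bigl(\frac{p\,\xi'}{1-\bar q}+\frac{q\,\xi}{1-\bar p}\Bigr)+A+A'~,
\end{align}
where
\begin{align*}
A&=p\bigl(q\,u^{11}g(t^{11})+(1-q)u^{10}g(t^{10})\bigr)~,\\
A'&=q\bigl(p\,u^{11}g(t^{11})+(1-p)u^{01}g(t^{01})\bigr)~.
\end{align*}
Let $H=\bar p\,h_\eta(P_1)$ and $J=H-\eta\xi\ge0$, and define $J'$ symmetrically. We have $qu^{11}+(1-q)u^{10}=1+v\xi'$ and $p-\gamma H=\bar pP_1^{1-\gamma\eta}\ge0$. By (\ref{split}) and (\ref{hbound}),
\begin{align*}
A&=H(1+v\xi')+(p-\gamma H)\bigl(\bar q\,u^{11}h_{\eta'}(Q_1)+(1-\bar q)u^{10}h_{\eta'}(Q_0)\bigr)\\
&\ge H(1+v\xi')+(p-\gamma H)\,\eta'v\xi'\\
&=\eta\xi+\eta'v\bar p\,\xi'+J\bigl(1+(1-\gamma\eta')v\xi'\bigr)+\bigl(\eta(1-\gamma\eta')+\eta'\bigr)v\xi\xi'\\
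&\ge\eta\xi+\eta'v\bar p\,\xi'+\tfrac12J-K|\xi\xi'|~.
\end{align*}
The last step uses $|v\xi'|\le K\kappa\le1/2$. The symmetric bound holds for $A'$. Substituting $p=\bar p+\xi$ and $q=\bar q+\xi'$ in the first term of (\ref{light}), we get
\begin{align}\label{light2}
S-\Lambda\ge\tfrac12(J+J')-5K|\xi\xi'|~.
\end{align}
If $\xi\ne0$, Taylor's formula gives
\begin{align*}
\frac{J}{\xi^2}=\frac1{\bar p}\int_0^1(1-t)\,h_\eta''\bigl(1+t(P_1-1)\bigr)\,dt~,
\end{align*}
and the right side decreases as $p$ grows. At $p=\kappa$, (\ref{credit}) gives $J\ge\kappa(g(3/4)-\eta)\ge\kappa g(1/4)$, while $\xi^2\le\kappa^2$. Hence $J\ge16K\xi^2$ for all $p\le\kappa$. Likewise $J'\ge16K\xi'^2$, and the right side of (\ref{light2}) is nonnegative.

\medskip\noindent\emph{Case 2: $\max(p,q)\ge\kappa$.} Since $\Lambda=O(\eta_0)$, it suffices to bound $S$ below by a positive constant minus $O(\eta_0)$. Write $S=S^{11}+S^{10}+S^{01}$, by subtracting $V(z)$ from each of the three values $V^{ab}(\cdot)$ in (\ref{Gamma}).

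For $p>0$, put $\nu=\eta\ln P_1-\frac12[p\ge\kappa]$. By $V^{10}(z)\ge V(z)$, (\ref{tangent}) and (\ref{split}),
\begin{align*}
S^{10}\ge u^{10}\bigl((1-q)\,p\,g(\nu)+pe^{-\gamma\nu}(1-\bar q)h_{\eta'}(Q_0)\bigr)~.
\end{align*}
If $p\ge\kappa$, then $\nu\ge1/4$ by (\ref{credit}). If $p<\kappa$, then $p\,g(\nu)=\bar p\,h_\eta(P_1)\ge-\eta$. In both cases $pe^{-\gamma\nu}\le1$. The term $S^{01}$ is treated in the same way, without the subtraction of $1/2$. Thus
\begin{align*}
S^{10}&\ge\tfrac12g(1/4)\,p(1-q)[p\ge\kappa]-O(\eta_0)~,\\
S^{01}&\ge\tfrac12g(1/4)\,q(1-p)[q\ge\kappa]-O(\eta_0)~.
\end{align*}

If $p,q\ge\kappa$, then $t^{11}+9\sigma\ge2+\sigma$ by (\ref{credit}). So (\ref{coupling}) gives $S^{11}\ge2pq(V(z+\sigma)-V(z))$, and
\begin{align*}
S\ge2\kappa^2g(\sigma)-O(\eta_0)~.
\end{align*}
If $p\ge\kappa>q$, then $t^{11}\ge\eta'\ln Q_1$, and
\begin{align*}
S^{11}\ge2p\bigl(-qR+u^{11}\bar q\,h_{\eta'}(Q_1)\bigr)\ge-2K\kappa p-O(\eta_0)~.
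\end{align*}
Here $S^{10}\ge4K\kappa p-O(\eta_0)$, so $S\ge2K\kappa^2-O(\eta_0)$. The case $q\ge\kappa>p$ is the same, with $S^{01}$ in place of $S^{10}$.
\qed

\bigskip
\noindent{\bf Proof of Lemma \ref{lem:spectral}:}
Norms and inner products are taken with respect to the uniform probability measures on the spheres. For a set $I$ of $j$ disjoint ordered pairs of coordinates, let $\chi_I(x)=\prod_{(a,b)\in I}(x_a-x_b)$. We use the following standard decomposition (see \cite{Fil,Jam}). For $k\le n/2$, the functions on $\cS_k$ form an orthogonal sum $H_0\oplus\dots\oplus H_k$, where $H_j$ is spanned by the $\chi_I$ with $|I|=j$. The space $H_j$ is the irreducible representation of the symmetric group of shape $(n-j,j)$, and $\dim H_j\le\binom nj$. On $\cS_k$,
\begin{align*}
N_{k,j}:=\|\chi_I\|_2^2=2^j\binom{n-2j}{k-j}\Big/\binom nk\le\Bigl(\frac{2k}n\Bigr)^j~.
\end{align*}

Put $\psi(t)=\phi(k+l-2t)$, and let $T$ be the number of common ones of $X$ and $Y$. With $\Delta$ denoting the forward difference,
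\begin{align*}
U:=V_{k,l}(0)-V_{k,l}(-2)=\E|\Delta\psi(T)|~.
\end{align*}
Let $\Psi$ be the operator with kernel $\phi(d(x,y))$, from functions on $\cS_l$ to functions on $\cS_k$. By Schur's lemma, it maps $H_j$ to $H_j$ and multiplies norms there by a number $\lambda_j\ge0$, which is zero for $j>\min(k,l)$.

Let $1\le j\le\min(k,l)$. The function $\Psi\chi_I$ changes sign when a pair of $I$ is transposed, and it is invariant under permutations of the other coordinates. So it is a multiple of $\chi_I$. Computing $\langle\chi_I,\Psi\chi_I\rangle$ by conditioning on the $2j$ coordinates of $I$, we obtain
\begin{align*}
\lambda_j=2^{-j}\sqrt{N_{k,j}N_{l,j}}\;\bigl|\E\,\Delta^j\psi(T_j)\bigr|~,
\end{align*}
where $T_j$ is defined as $T$, but for length $n-2j$ and weights $k-j$, $l-j$. By (\ref{deriv}), $|\Delta\psi(t+1)|\le K|\Delta\psi(t)|$, and therefore $|\Delta^j\psi(t)|\le(2K)^j|\Delta\psi(t)|$. In terms of falling factorials, for $t$ in the support of $T_j$,
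\begin{align*}
\frac{\Pr(T=t)}{\Pr(T_j=t)}=\frac{(k)_j(l)_j}{(k-t)_j(l-t)_j}\cdot\frac{(n-k)_j(n-l)_j}{(n)_{2j}}\ge\Bigl(\frac34\Bigr)^{2j}\ge2^{-j}~.
\end{align*}
Consequently
\begin{align}\label{eigen}
\lambda_j\le(2K)^j\sqrt{N_{k,j}N_{l,j}}\;U~.
\end{align}

Let $f=1_F/\delta$ and $\tilde f=1_G/\delta'$, with components $f_j,\tilde f_j\in H_j$. To bound the $f_j$ we use the known device of splitting a sphere into cubes by a random matching (see, for example, \cite{KwaSudTra}). Fix a set ${\cal M}$ of $\lfloor n/2\rfloor$ disjoint ordered pairs of coordinates. The transpositions of these pairs split $\cS_k$ into orbits, each of which is a cube. On an orbit, the nonzero functions $\chi_I$, $I\subseteq{\cal M}$, are its Walsh characters. Bonami's inequality \cite{Bon} states that $\sum_I\tau^{|I|}\hat f(I)^2\le\|f\|_{1+\tau}^2$ for every real function on a cube. We apply it on each orbit, and average over the orbits by the inequalities of Minkowski and Jensen. This gives
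\begin{align*}
\sum_{I\subseteq{\cal M}}\tau^{|I|}\langle f,\chi_I\rangle^2\le\|f\|_{1+\tau}^2\le\delta^{-2\tau}~.
\end{align*}
By Schur's lemma, the mean of $\langle f,\chi_I\rangle^2$ over all $I$ of size $j$ is $N_{k,j}\|f_j\|_2^2/\dim H_j$. Also $\binom{\lfloor n/2\rfloor}j\ge4^{-j}\binom nj$ for $j\le n/4$. Averaging over ${\cal M}$, we obtain
\begin{align}\label{levels}
\sum_j(\tau/4)^jN_{k,j}\|f_j\|_2^2\le\delta^{-2\tau}~.
\end{align}

Finally, $E_\phi(F,G)=\langle f,\Psi\tilde f\rangle$, and the term $j=0$ of this inner product is $V_{k,l}(0)$. By (\ref{eigen}), (\ref{levels}) and the Cauchy--Schwarz inequality,
\begin{align*}
\bigl|E_\phi(F,G)-V_{k,l}(0)\bigr|&\le\sum_{j\ge1}\lambda_j\|f_j\|_2\|\tilde f_j\|_2
\le U\delta^{-\tau}\Bigl(\sum_{j\ge1}\Bigl(\frac{32K^2l}{\tau n}\Bigr)^j\|\tilde f_j\|_2^2\Bigr)^{1/2}.
\end{align*}
The last sum is at most $\|\tilde f\|_2^2-1=1/\delta'-1$.
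\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
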